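# A Short Proof of the Embedding Property of General Sparse Oblivious Subspace Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Xu (2022) proved that a broad class of sparse random matrices, whose columns may be dependent and may each carry only one random sign, are oblivious subspace embeddings. Their proof expands a trace moment over multigraphs and relies on the Tutte–Nash-Williams theorem. We give a short, self-contained proof that uses no graphs. The leverage scores of a $d$-dimensional subspace are an average of indicator vectors of $d$-element sets. Together with the matrix Khintchine inequality, this reduces the problem to counting the collisions of one column with $d$ others, which is a one-line computation. The argument dispenses with the exchangeability assumption and lowers the logarithmic factor in the embedding dimension from the sixth power to the third. It also relaxes the condition on the ambient dimension for the fast embedding of Wang and Xu, as they conjectured could be done.

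## 1 INTRODUCTION

A common way to speed up a computation with a tall matrix is to compress its rows by a random linear map that nearly preserves its column space; see Woodruff (2014) for a survey. For $\epsilon,\delta\in(0,1)$ and $d\le n$, a random $\mathbf\Pi\in\mathbb R^{m\times n}$ is a $(d,\epsilon,\delta)$ Oblivious Subspace Embedding (OSE) if every fixed $\mathbf U\in\mathbb R^{n\times d}$ with orthonormal columns satisfies

$$\Pr(\|\mathbf U^\top\mathbf\Pi^\top\mathbf\Pi\mathbf U-\mathbf I_d\|>\epsilon)<\delta .$$

The map is cheap to apply if each column has only a small number $s$ of nonzero entries.

Nelson and Nguyen (2013) showed that, given independent signs, an upper bound on the product moments of the sparsity pattern suffices for this property. Wang and Xu (2022) extended their analysis to exchangeable columns with as little as one random sign each. This class includes the sign-consistent matrices of Allen-Zhu et al. (2014). Both proofs attach a multigraph to each term of a trace moment, bound its contribution through edge-disjoint spanning trees, and then count the multigraphs. We know of no other proof of the theorem of Wang and Xu.

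Other methods are available for more special models. Cohen (2016) used trace inequalities to obtain nearly optimal parameters for particular constructions with independent columns and signs. Heidary (2026) obtained the parameters conjectured by Nelson and Nguyen for the fully independent block construction, using a coupling and an operator model on a tensor product. Tikhomirov (2026) bounded $\|\mathbf\Pi\mathbf U\|$ up to a constant factor for negatively associated patterns with independent entry values. These results do not cover patterns controlled only through product moments, nor sign-consistent columns. For $d=1$, simple proofs were given by Cohen et al. (2018) and, in the sign-consistent case, by Jagadeesan (2017).

A separate line of work shows that random column signs turn good behavior on sparse vectors into good behavior on arbitrary sets (Krahmer and Ward, 2011; Mendelson, 2021). Our approach is in that spirit. However, those results require control of all sparse vectors simultaneously, whereas we need to examine only one fixed set of $d$ columns at a time.

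This paper makes three contributions.

- We prove a comparison between arbitrary subspaces and coordinate subspaces (Lemmas 2 and 3). It holds for any random matrix with independent column signs, and it replaces all of the graph theory.
- We deduce Theorem 1 of Wang and Xu (2022), with one hypothesis fewer and a smaller embedding dimension. Beyond textbook inequalities, the only tool is the matrix Khintchine inequality, whose short proof is included.
- We apply the same comparison to their fast embedding. Their quasi-polynomial lower bound on $n$ becomes polynomial, and it disappears if $s$ is increased by one logarithmic factor.

## 2 PRELIMINARIES

We write $[n]=\{1,\dots,n\}$, use $\circ$ for the entrywise product, and put

$$L:=\log(2d/\delta).$$

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. The Schatten norm is given by $\|\mathbf B\|_\ell^\ell=\operatorname{tr}(\mathbf B^\top\mathbf B)^{\ell/2}$, where powers are taken before traces. Throughout, $\ell\ge2$ is an even integer, and all random matrices take finitely many values.

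The letters $I,J$ always denote **non-random $d$-element subsets** of $[n]$. The submatrix $\mathbf B_J$ consists of the columns in $J$, and $\mathbf B_{I,J}$ of the rows in $I$ and the columns in $J$. The matrix $\mathbf U\in\mathbb R^{n\times d}$ is fixed, has orthonormal columns, and has rows $\mathbf u_1^\top,\dots,\mathbf u_n^\top$. Finally, $\mathbf D=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$, where the $\sigma_j$ are independent Rademacher variables.

We use the matrix Khintchine inequality (Lust-Piquard, 1986; Buchholz, 2001) in the following form, which is proved in Section B.

**Lemma 1.** *For fixed real symmetric matrices $\mathbf Z_1,\dots,\mathbf Z_n$ of the same size,*

$$\operatorname E\operatorname{tr}\Big(\sum_j\sigma_j\mathbf Z_j\Big)^{\ell}\le\ell^{\ell/2}\operatorname{tr}\Big(\sum_j\mathbf Z_j^2\Big)^{\ell/2}.$$

## 3 EMBEDDING PROPERTY OF GENERAL SPARSE MATRICES

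We work in the following model.

**Assumption 1.** *We have $\mathbf\Pi=s^{-1/2}\mathbf\Delta\circ\mathbf\Sigma$ for independent $m\times n$ random matrices $\mathbf\Delta=(\delta_{r,j})$ and $\mathbf\Sigma=(\sigma_{r,j})$ with these properties.*

1. *Either all entries of $\mathbf\Sigma$ are independent Rademacher variables, or this is true of its first row and all its rows are equal.*
2. *Every $\delta_{r,j}$ lies in $\{-1,0,1\}$.*
3. *Every column of $\mathbf\Delta$ has exactly $s$ nonzero entries.*
4. *For a constant $c$ and all $\mathcal S\subset[m]\times[n]$,*
$$\operatorname E\prod_{(r,j)\in\mathcal S}|\delta_{r,j}|\le(cs/m)^{\operatorname{Card}(\mathcal S)}.$$

These are the first four conditions of Wang and Xu (2022). Their third condition is printed as $\sum_r\delta_{r,j}=s$, but it is used, in their Lemma 2 and their Section 5, as $\sum_r|\delta_{r,j}|=s$. We do not need their fifth condition, that the columns of $\mathbf\Delta$ be exchangeable. Summing condition 4 over the single entries of one column shows that $c\ge1$.

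**Theorem 1.** *Let $\mathbf\Pi$ satisfy Assumption 1 and let $\epsilon,\delta\in(0,1)$. If*

$$s\ge\frac{800L^2}{\epsilon},\qquad m\ge\frac{400c^2Lsd}{\epsilon},\tag{1}$$

*then $\mathbf\Pi$ is a $(d,\epsilon,\delta)$-OSE.*

Wang and Xu reach this conclusion under the conditions

$$s\ge C\log^2(d/\delta)/\epsilon,\qquad m\ge C\log^2(d/\delta)\,s^2d.\tag{2}$$

For $d/\delta\ge2$ we have $1<L\le2\log(d/\delta)$. Then (2) gives $s\ge CL^2/(4\epsilon)$ and $m\ge C^2L^4sd/(16\epsilon)$, so (1) holds once $C\ge3200c$. Theorem 1 therefore contains their theorem. At the smallest permitted $s$, it requires $m$ of order $dL^3/\epsilon^2$ rather than $dL^6/\epsilon^2$.

As usual, (2) must be read with $\log(d/\delta)$ bounded away from zero. Otherwise $d=m=s=1$ would satisfy it as $\delta\to1$, although $\mathbf\Pi=(\sigma_1,\sigma_2)$ always has error $1$ on $\mathbf U=2^{-1/2}(1,1)^\top$. Writing $L$ in (1) makes this convention unnecessary.

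The proof, given in Section A, starts from the matrix $\mathbf A=(a_{i,j})=\mathbf\Pi^\top\mathbf\Pi-\mathbf I_n$. On a coordinate subspace, the embedding error is the norm of a $d\times d$ block of $\mathbf A$, which is bounded by absolute row sums. We show that the same row sums control every subspace:

$$\operatorname E\|\mathbf U^\top\mathbf\Pi^\top\mathbf\Pi\mathbf U-\mathbf I_d\|^\ell\le2d^2(4\ell)^\ell\max_{i,J}\operatorname E\Big(\sum_{j\in J}|a_{i,j}|\Big)^\ell .$$

The maximum is outside the expectation, so $n$ plays no role. Each row sum is bounded by a polynomial in the $|\delta_{r,j}|$ with nonnegative coefficients, which is exactly what condition 4 controls.

Several steps are standard. Decoupling by a random partition appears in Bourgain and Tzafriri (1987), and iterating the Khintchine inequality goes back to Haagerup and Pisier (1993). That inequality was applied to rank-one sums by Rudelson (1999) and to sparse embeddings by Bourgain et al. (2015). Bounding collision counts monomial by monomial is as in Cohen et al. (2018). The step we have not seen elsewhere is Lemma 2, which bounds both Khintchine variance terms by one average over coordinate subspaces.

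## 4 APPLICATION TO A FAST SPARSE OSE

Let $s\le m\le n$ be powers of $2$. The fast embedding of Wang and Xu (2022) is

$$\mathbf\Pi_{\rm WX}=s^{-1/2}\operatorname{diag}(\mathbf P_1,\dots,\mathbf P_s)\,(\mathbf H_s\otimes\mathbf I_{n/s})\,\mathbf G\mathbf D .$$

Here $\mathbf H_s$ is the Walsh–Hadamard matrix with entries $\pm1$, and $\mathbf G$ is a uniform permutation matrix. Each column of each $\mathbf P_k\in\mathbb R^{(m/s)\times(n/s)}$ is a uniform standard basis vector. All these choices and $\mathbf D$ are independent. The map can be applied to an $n\times d$ matrix in time $O(nd\log s)$.

Wang and Xu prove the embedding property for $s=\Theta(L^2/\epsilon)$ and $m=\Theta(dL^6/\epsilon^2)$, provided that

$$\log n=\Omega\big(\log(d/\delta)\{\log(d/\epsilon)+|\log\log(d/\delta)|\}\big).$$

They conjecture that this proviso can be weakened. It comes from verifying condition 4, which our comparison allows us to bypass.

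**Proposition 1.** *Let $h$ be a positive integer and let $\epsilon,\delta\in(0,1)$. Then $\mathbf\Pi_{\rm WX}$ is a $(d,\epsilon,\delta)$-OSE whenever*

$$s\ge\frac{800hL^2}{\epsilon},\qquad m\ge\frac{400hLsd}{\epsilon},\qquad n\ge sd\Big(\frac{2d}{\delta}\Big)^{5/h}.$$

The proof is in Section C. The choice $h=1$ keeps their sparsity and needs only polynomially large $n$. For $h=\lceil L\rceil$, the last condition is automatic, since $n\ge m\ge e^5sd$. Thus $s=\Theta(L^3/\epsilon)$ and $m=\Theta(dL^5/\epsilon^2)$ work for every $n\ge m$, and the order of the running time is unchanged.

## 5 DISCUSSIONS

The proof uses the two sources of randomness separately. The column signs reduce a general subspace to coordinate subspaces, and the sparsity pattern enters only through one scalar count. This is why dependence between columns causes no difficulty.

The two Khintchine steps together cost one factor of $L$ in the sparsity, and the collision count costs another. We therefore do not recover the sparsity $O(L/\epsilon)$ that Cohen (2016) and Heidary (2026) obtain for their independent models. We also do not decide whether $\mathbf\Pi_{\rm WX}$ is an OSE for every $n\ge m$ when $s=\Theta(L^2/\epsilon)$.

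# Supplementary Material

## A PROOF OF THEOREM 1

We first compare a randomly signed subspace with coordinate subspaces.

**Lemma 2.** *Let $\mathbf B$ be a random matrix with $n$ columns, independent of $\mathbf D$. Then*

$$\operatorname E\|\mathbf B\mathbf D\mathbf U\|_\ell^\ell\le\ell^{\ell/2}\max_J\operatorname E\|\mathbf B_J\|_\ell^\ell .$$

*Proof.* The leverage scores $w_j=\|\mathbf u_j\|^2$ form a point of the polytope $\{w\in[0,1]^n:\sum_jw_j=d\}$. Its vertices are indicator vectors of $d$-element sets, because a point with one fractional coordinate has a second one, and mass can be moved between the two in either direction. Hence there are probability weights $\lambda_J$, depending only on $\mathbf U$, with $w_j=\sum_{J\ni j}\lambda_J$.

Condition on $\mathbf B$ and denote its columns by $\mathbf b_j$, so that $\mathbf B\mathbf D\mathbf U=\sum_j\sigma_j\mathbf b_j\mathbf u_j^\top$. Lemma 1 with $\mathbf Z_j=\begin{pmatrix}\mathbf O&\mathbf b_j\mathbf u_j^\top\\ \mathbf u_j\mathbf b_j^\top&\mathbf O\end{pmatrix}$ gives

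$$2\operatorname E_{\mathbf D}\|\mathbf B\mathbf D\mathbf U\|_\ell^\ell\le\ell^{\ell/2}\big(\operatorname{tr}\mathbf V_1^{\ell/2}+\operatorname{tr}\mathbf V_2^{\ell/2}\big),\tag{3}$$

where $\mathbf V_1=\sum_jw_j\mathbf b_j\mathbf b_j^\top$ and $\mathbf V_2=\sum_j\|\mathbf b_j\|^2\mathbf u_j\mathbf u_j^\top$. We claim that each trace is at most $\sum_J\lambda_J\|\mathbf B_J\|_\ell^\ell$.

For $\mathbf V_1=\sum_J\lambda_J\mathbf B_J\mathbf B_J^\top$, this is the convexity of $\|\cdot\|_{\ell/2}^{\ell/2}$.

For $\mathbf V_2$, take an orthonormal eigenbasis $\mathbf x_1,\dots,\mathbf x_d$. Since $\sum_j\langle\mathbf u_j,\mathbf x_a\rangle^2=1$ for every $a$, Jensen's inequality gives

$$\operatorname{tr}\mathbf V_2^{\ell/2}=\sum_a\Big(\sum_j\langle\mathbf u_j,\mathbf x_a\rangle^2\|\mathbf b_j\|^2\Big)^{\ell/2}\le\sum_jw_j\|\mathbf b_j\|^\ell=\sum_J\lambda_J\sum_{j\in J}\|\mathbf b_j\|^\ell .$$

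The last inner sum is at most $\|\mathbf B_J\|_\ell^\ell$, because $(\mathbf M_{j,j})^{\ell/2}\le(\mathbf M^{\ell/2})_{j,j}$ for the positive semidefinite matrix $\mathbf M=\mathbf B_J^\top\mathbf B_J$. This proves the claim. Insert it in (3) and average over $\mathbf B$. □

Applying the comparison on both sides of a matrix leaves only a $d\times d$ block.

**Lemma 3.** *Let $\mathbf A=(a_{i,j})$ be a random symmetric $n\times n$ matrix with zero diagonal, independent of $\mathbf D$. Then*

$$\operatorname E\|\mathbf U^\top\mathbf D\mathbf A\mathbf D\mathbf U\|^\ell\le2d^2(4\ell)^\ell\max_{i\in[n],\,J}\operatorname E\Big(\sum_{j\in J}|a_{i,j}|\Big)^\ell .$$

*Proof.* Let $\mathbf Q$ be diagonal with independent uniform $\{0,1\}$ entries, independent of $(\mathbf A,\mathbf D)$, and put $\mathbf F=\mathbf Q\mathbf A(\mathbf I_n-\mathbf Q)$. Since $\mathbf A$ has zero diagonal, $\mathbf A=4\operatorname E_{\mathbf Q}\mathbf F$. Given $\mathbf Q$, the matrices $\mathbf D\mathbf Q$ and $(\mathbf I_n-\mathbf Q)\mathbf D$ involve disjoint sets of signs. The left factor in $\mathbf D\mathbf F\mathbf D$ can therefore be replaced by an independent copy $\mathbf D'$ without changing the distribution.

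Now apply Jensen's inequality, then Lemma 2 with $\mathbf B=\mathbf U^\top\mathbf D'\mathbf F$, and then Lemma 2 with $\mathbf B=(\mathbf F_J)^\top$ and the signs $\mathbf D'$:

$$\begin{aligned}
\operatorname E\|\mathbf U^\top\mathbf D\mathbf A\mathbf D\mathbf U\|^\ell
&\le4^\ell\operatorname E\|\mathbf U^\top\mathbf D'\mathbf F\mathbf D\mathbf U\|_\ell^\ell\\
&\le4^\ell\ell^{\ell/2}\max_J\operatorname E\|\mathbf U^\top\mathbf D'\mathbf F_J\|_\ell^\ell\\
&\le(4\ell)^\ell\max_{I,J}\operatorname E\|\mathbf F_{I,J}\|_\ell^\ell .
\end{aligned}$$

Each of the $d$ singular values of $\mathbf F_{I,J}$ is at most the largest of its $2d$ absolute row and column sums. The entries of $\mathbf F$ are entries of $\mathbf A$ or zeros, and $\mathbf A$ is symmetric, so

$$\|\mathbf F_{I,J}\|_\ell^\ell\le d\sum_{i\in I}\Big(\sum_{j\in J}|a_{i,j}|\Big)^\ell+d\sum_{j\in J}\Big(\sum_{i\in I}|a_{j,i}|\Big)^\ell .$$

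Taking expectations finishes the proof. □

*Proof of Theorem 1.* Put $\mathbf A=\mathbf\Pi^\top\mathbf\Pi-\mathbf I_n$, which has zero diagonal by conditions 2 and 3. Take $\mathbf D$ independent of $\mathbf\Pi$. Under either scheme in condition 1, $\mathbf\Pi\mathbf D$ has the same distribution as $\mathbf\Pi$. Thus $\mathbf U^\top\mathbf\Pi^\top\mathbf\Pi\mathbf U-\mathbf I_d$ has the same distribution as $\mathbf U^\top\mathbf D\mathbf A\mathbf D\mathbf U$, and Lemma 3 applies.

Fix $i$ and $J$. Write $\eta_{r,j}=|\delta_{r,j}|$ and $p=cs/m$, and note that $pd\le1$ by (1). We have $\sum_{j\in J}|a_{i,j}|\le N/s$, where

$$N=\sum_{r=1}^m\eta_{r,i}\sum_{j\in J\setminus\{i\}}\eta_{r,j}$$

counts the collisions of column $i$ with the other columns in $J$. Because the $\eta_{r,j}$ lie in $\{0,1\}$,

$$2^N=\prod_{r=1}^m\Big\{1+\eta_{r,i}\Big(\prod_{j\in J\setminus\{i\}}(1+\eta_{r,j})-1\Big)\Big\}.$$

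The right side is a multilinear polynomial with nonnegative coefficients. By condition 4, its expectation is at most its value when every variable equals $p$. Using $e^x-1\le2x$ on $[0,1]$, we obtain

$$\operatorname E2^N\le\{1+p((1+p)^d-1)\}^m\le e^{2mp^2d}\le2^{3c^2s^2d/m}.$$

For any random variable $N\ge0$ and any number $\kappa\ge0$,

$$\operatorname E2^N\le2^\kappa\quad\Longrightarrow\quad\operatorname EN^\ell\le(\ell+\kappa)^\ell.\tag{4}$$

Indeed, $y\le2^y$ gives $\operatorname E(N-\kappa)_+^\ell\le\ell^\ell\operatorname E2^{N-\kappa}\le\ell^\ell$, and (4) follows from Minkowski's inequality. Combining (4) with Lemma 3 yields

$$\operatorname E\|\mathbf U^\top\mathbf\Pi^\top\mathbf\Pi\mathbf U-\mathbf I_d\|^\ell\le2d^2\Big(\frac{4\ell^2}{s}+\frac{12c^2\ell sd}{m}\Big)^\ell .$$

Let $\ell$ be the least even integer with $\ell\ge3L$. Since $L>\log2>2/3$, we have $\ell\le6L$. By (1), each of the two terms in parentheses is at most $0.18\epsilon$, so their sum is less than $\epsilon/e$. Markov's inequality bounds the failure probability by $2d^2e^{-\ell}\le2d^2(\delta/(2d))^3<\delta$. □

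## B PROOF OF LEMMA 1

This standard argument follows the elementary approach of Tropp (2016). Put $\mathbf Z=\sum_j\sigma_j\mathbf Z_j$ and $\mathbf V=\sum_j\mathbf Z_j^2$. Fix $j$, and let $\mathbf Z_\pm$ be $\mathbf Z$ with $\sigma_j$ set to $\pm1$. Let $(\mathbf x_a)$ and $(\mathbf y_b)$ be orthonormal eigenbases of $\mathbf Z_+$ and $\mathbf Z_-$, with eigenvalues $\alpha_a$ and $\beta_b$. Put $z_{a,b}=\mathbf x_a^\top\mathbf Z_j\mathbf y_b$.

From $\mathbf Z_+-\mathbf Z_-=2\mathbf Z_j$ we get $(\alpha_a-\beta_b)\mathbf x_a^\top\mathbf y_b=2z_{a,b}$. Therefore

$$\begin{aligned}
\tfrac12\operatorname{tr}\{\mathbf Z_j(\mathbf Z_+^{\ell-1}-\mathbf Z_-^{\ell-1})\}
&=\sum_{a,b}z_{a,b}^2\sum_{k=0}^{\ell-2}\alpha_a^k\beta_b^{\ell-2-k}\\
&\le\frac{\ell-1}{2}\sum_{a,b}z_{a,b}^2(\alpha_a^{\ell-2}+\beta_b^{\ell-2})\\
&=\frac{\ell-1}{2}\operatorname{tr}\{\mathbf Z_j^2(\mathbf Z_+^{\ell-2}+\mathbf Z_-^{\ell-2})\},
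\end{aligned}$$

by the weighted arithmetic–geometric mean inequality and the evenness of $\ell$. After taking expectations, this reads $\operatorname E\,\sigma_j\operatorname{tr}(\mathbf Z_j\mathbf Z^{\ell-1})\le(\ell-1)\operatorname E\operatorname{tr}(\mathbf Z_j^2\mathbf Z^{\ell-2})$. Summing over $j$ and applying Hölder's inequality gives

$$\operatorname E\operatorname{tr}\mathbf Z^\ell\le\ell\operatorname E\operatorname{tr}(\mathbf V\mathbf Z^{\ell-2})\le\ell\,(\operatorname{tr}\mathbf V^{\ell/2})^{2/\ell}(\operatorname E\operatorname{tr}\mathbf Z^\ell)^{1-2/\ell}.$$

Rearranging proves the lemma. □

## C PROOF OF PROPOSITION 1

Write $\mathbf\Pi_{\rm WX}=\mathbf\Phi\mathbf D$ and $\mathbf A=\mathbf\Phi^\top\mathbf\Phi-\mathbf I_n$, and choose an even $\ell\in[3L,6L]$ as in Section A. The permutation $\mathbf G$ defines a uniform bijection $j\mapsto(t(j),g(j))$ from $[n]$ to $[s]\times[n/s]$. We call $g(j)$ the group of $j$.

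The $k$th block of column $j$ of $\mathbf\Phi$ is $s^{-1/2}(\mathbf H_s)_{k,t(j)}$ times column $g(j)$ of $\mathbf P_k$. All columns of $\mathbf\Phi$ are thus unit vectors. Distinct columns in the same group are orthogonal, since the columns of $\mathbf H_s$ are. Hence $a_{i,j}=0$ whenever $g(i)=g(j)$.

Fix $i$ and $J$. Let $M$ be the largest number of elements of $J$ in a single group. Let $N$ count the pairs $(k,g)$, with $k\in[s]$ and $g\in g(J)\setminus\{g(i)\}$, for which columns $g$ and $g(i)$ of $\mathbf P_k$ coincide. Then

$$\sum_{j\in J}|a_{i,j}|\le MN/s .$$

Given $\mathbf G$, the number $M$ is fixed, and $N$ is binomial with at most $sd$ trials and success probability $s/m$. So $\operatorname E(2^N\mid\mathbf G)\le e^{s^2d/m}\le2^{3s^2d/m}$, and (4) gives

$$\operatorname E(N^\ell\mid\mathbf G)\le(\ell+3s^2d/m)^\ell .$$

Any $v$ given indices all fall in a given group with probability at most $(s/n)^v$. A union bound gives

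$$\Pr(M\ge v)\le\frac ns\binom dv\Big(\frac sn\Big)^v\le\frac{d}{v!}\Big(\frac{sd}{n}\Big)^{v-1}.$$

For integers $v\ge1$ we have $v/h\le\lceil v/h\rceil\le2^{\lceil v/h\rceil-1}\le2^{(v-1)/h}$. Moreover, $2^{\ell/h}\le e^{5L/h}\le n/(sd)$ by hypothesis. Therefore

$$\operatorname EM^\ell\le\sum_{v\ge1}v^\ell\Pr(M\ge v)\le dh^\ell\sum_{v\ge1}\frac1{v!}\Big(\frac{2^{\ell/h}sd}{n}\Big)^{v-1}\le2dh^\ell .$$

Lemma 3 and the conditions on $s$ and $m$ now give

$$\operatorname E\|\mathbf U^\top\mathbf\Pi_{\rm WX}^\top\mathbf\Pi_{\rm WX}\mathbf U-\mathbf I_d\|^\ell\le4d^3\Big(\frac{4h\ell^2}{s}+\frac{12h\ell sd}{m}\Big)^\ell\le4d^3(\epsilon/e)^\ell .$$

By Markov's inequality, the failure probability is at most $4d^3(\delta/(2d))^3<\delta$. □
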